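# A Short Proof of the Complexity Classification for Learning Partial Lexicographic Preference Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Truszczynski (2015) classified the complexity of three passive learning problems for six classes of *partial lexicographic preference trees* (PLP-trees). We give a short, self-contained proof of the whole classification. One argument covers the four polynomial cases. The hardness results come from examining a single path of a tree at a time, and rely only on the NP-completeness of hitting set and set splitting. The same method shows that consistent learning of *UI-CP* trees is NP-complete, as Liu and Truszczynski conjectured.

## Introduction

A preference order on outcomes described by many binary *issues* is too large to list, and must be given by a compact model. Lexicographic models compare two outcomes on the most important issue on which they differ. Schmitt and Martignon (2006) studied how to learn such models when there is one order of importance. Booth et al. (2010) considered trees, in which importance and preferred values may depend on earlier issues. Liu and Truszczynski (2015) introduced PLP-trees, whose paths may omit issues. Their main result classifies the complexity of finding a consistent tree, a small consistent tree, and a tree satisfying many examples.

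Their proof has several separate parts. The algorithms are justified by exchange arguments that move an issue to the root, which for general trees takes a three-case reconstruction. Hardness of learning small trees is proved from hitting set. The other hardness results are obtained by referring to proofs of Booth et al. and of Schmitt and Martignon, which concern different models and must be adapted.

In this paper, we prove the classification with no exchange argument and no imported result on preference learning. The algorithms are correct because any consistent tree already displays a valid next step. For hardness, we use the fact that the issues on the path of the all-zero outcome must hit every set preferred to that outcome. This gives the twelve results on size and accuracy for all classes at once. Two copies of the same examples, separated by one new issue, give hardness of consistent learning for *CI-UP* trees. A second new issue gives it for *UI-CP* trees, a case that to our knowledge has remained open.

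Several ingredients are due to others. The greedy algorithms and the hitting set examples are those of Liu and Truszczynski. Inspecting the first unused test of a consistent model is the argument of Rivest (1987) for decision lists, and Wilson, George, and O'Sullivan (2015) use a similar one for lexicographic orders. Reading preferred values as a truth assignment, and separating examples by new issues, go back to Lang and Mengin (2009) and Booth et al. (2010), respectively. Encoding a set splitting by the two sides of a pivot in a linear order goes back to Opatrny (1979).

The next two sections define the trees and the problems, and state the classification. We then treat the three problems in turn and end with a summary.

## Partial Lexicographic Preference Trees

Let $\mathcal I$ be a set of $p$ binary issues. An *outcome* is a map $\alpha:\mathcal I\to\{0,1\}$. We identify it with the set of issues to which it assigns 1, so $\emptyset$ is the all-zero outcome.

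In a *PLP-tree* $T$, each inner node has a left child, a right child and a *label* $(X,v)$, consisting of an issue and its *preferred value*. No issue is repeated on a path from the root. An outcome $\alpha$ determines a path from the root to a leaf, which turns left at $(X,v)$ exactly when $\alpha(X)=v$. We write $\alpha\succ_T\beta$ if the leaf of $\alpha$ is to the left of the leaf of $\beta$, and $\alpha\approx_T\beta$ if the leaves coincide.

Thus, to compare two outcomes, we follow the path of either one to the first node on whose issue they differ. The pair is *decided* there, in favor of the outcome with the preferred value. If there is no such node, the outcomes are equivalent. In particular, if $H(T)$ denotes the set of issues on the path of $\emptyset$, then

$$S\approx_T\emptyset\quad\Longleftrightarrow\quad S\cap H(T)=\emptyset. \tag{1}$$

### Classification of PLP-Trees

Importance is either unconditional (*UI*) or conditional (*CI*), and preferences are fixed (*FP*), unconditional (*UP*) or conditional (*CP*).

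The class *CI-CP* contains all PLP-trees. In a *CI-UP* tree, nodes with the same issue have the same preferred value. In a *CI-FP* tree, every preferred value is 1. In these three classes, the *size* of a tree is its number of nodes.

A *list* is a tree all of whose root-to-leaf paths carry the same sequence of labels. The class *UI-UP* consists of the lists, and *UI-FP* of the lists that always prefer 1. In these two classes, a tree is stored as its sequence of labels, and its size is the length of the sequence.

The class *UI-CP* consists of the *collapsible* trees. These are the trees for which some linear order of the issues is respected by every path; a path may skip issues. Such a tree is stored as a sequence of distinct issues, each with a table. A row of a table gives a preferred value under a condition, which is an assignment to some earlier issues. The conditions within one table are mutually exclusive. The tables *represent* $T$ if, for every outcome, the rows it matches give exactly the labels on its path, in order. Each row contributes one plus the length of its condition to the size.

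As in the algorithms and proofs of Liu and Truszczynski, a more general class includes its special cases. For instance, a *CI* tree is allowed to be collapsible.

## Passive Learning

An *example* is a statement $\alpha\succ\beta$ (a *strict* example) or $\alpha\approx\beta$ about two distinct outcomes. A tree $T$ *satisfies* it if $\alpha\succ_T\beta$ or $\alpha\approx_T\beta$, respectively, and *falsifies* it otherwise. A tree is *consistent* with a set of examples if it satisfies them all. Each problem below concerns a fixed class of trees and has a set $\mathcal E$ of $m$ examples as input.

**Definition 1.** CONSLEARN asks whether some tree in the class is consistent with $\mathcal E$.

**Definition 2.** SMALLLEARN asks, for a given $l$ with $1\le l\le m$, whether some tree in the class is consistent with $\mathcal E$ and has size at most $l$.

**Definition 3.** MAXLEARN asks, for a given $q$ with $1\le q\le m$, whether some tree in the class satisfies at least $q$ examples of $\mathcal E$.

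**Theorem 1.** *CONSLEARN is in P for UI-FP, UI-UP, CI-FP and CI-CP, and is NP-complete for CI-UP and UI-CP. SMALLLEARN and MAXLEARN are NP-complete for all six classes.*

This is the classification of Liu and Truszczynski (2015, Figure 2), together with the hardness of CONSLEARN for *UI-CP*. It follows from Theorems 3–6 and 8 below.

We use two NP-complete problems (Garey and Johnson 1979, SP8 and SP4). In both, the input includes a nonempty family $C$ of nonempty subsets of a finite set $U$. A *hitting set* is a subset of $U$ meeting every member of $C$, and $\tau$ denotes the least size of a hitting set.

- *Hitting set:* given also $k$ with $1\le k\le|U|$, is $\tau\le k$?
- *Set splitting:* can $U$ be partitioned into two hitting sets $U_1$ and $U_0$?

**Proposition 2.** *CONSLEARN and MAXLEARN are in NP for all six classes. So is SMALLLEARN for the five classes other than UI-CP.*

*Proof.* For *UI-FP* and *UI-UP*, guess a sequence of at most $p$ labels. For the other classes, take a witness tree and replace by a leaf each maximal subtree that no outcome occurring in $\mathcal E$ enters. This preserves the class and the satisfied examples, and does not increase the number of nodes. At most $2mp$ inner nodes remain, so we can guess this tree (with an order of the issues, for *UI-CP*) and check it. □

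## Learning UI and CI PLP-trees

### The CONSLEARN Problem

Call a label $(X,v)$ *safe* for a set $F$ of examples if every example in $F$ whose outcomes differ on $X$ has the form $\alpha\succ\beta$ with $\alpha(X)=v$. Algorithm 1 combines the greedy procedures of Liu and Truszczynski. The initial call is $\mathit{learn}(\mathcal E,\emptyset)$.

> **Algorithm 1:** $\mathit{learn}(F,R)$, where $F$ is a set of examples and $R$ is the set of issues already used
>
> 1. If $F$ has no strict example, return a leaf (the empty list).
> 2. Choose any label $(X,v)$ safe for $F$, with $X\notin R$, and with $v=1$ in the *FP* classes. If there is none, halt with FAILURE.
> 3. For $b=0,1$, let $F_b$ consist of the examples in $F$ both of whose outcomes have value $b$ on $X$.
> 4. For *UI*, return $(X,v)$ followed by the list $\mathit{learn}(F_0\cup F_1,R\cup\{X\})$.
> 5. For *CI*, return the tree with root $(X,v)$, left subtree $\mathit{learn}(F_v,R\cup\{X\})$ and right subtree $\mathit{learn}(F_{1-v},R\cup\{X\})$.

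**Theorem 3.** *For each of UI-FP, UI-UP, CI-FP and CI-CP, Algorithm 1 runs in polynomial time. It returns a tree of the class consistent with $\mathcal E$ if one exists, and fails otherwise.*

*Proof.* Calls at the same depth receive disjoint sets of examples. Hence at most $mp$ calls choose a label, and the running time is polynomial. A returned tree is consistent by induction: its root correctly decides the examples that differ on $X$, and the recursive calls handle the others.

Now let $T$ be a consistent tree of the class, and consider a call in which $F$ contains a strict example $\alpha\succ\beta$. The two outcomes of each example in $F$ agree on $R$. Since $\alpha\succ_T\beta$, the path of $\alpha$ in $T$ therefore contains an issue outside $R$. Let $(X,v)$ be the first label on this path with $X\notin R$.

It is also the first such label for every other outcome occurring in $F$. For *UI*, this holds because $T$ is a list. For *CI*, it holds because all these outcomes agree on $R$. So this label decides in $T$ every example of $F$ whose outcomes differ on $X$. As $T$ is consistent, the label is safe, and the call does not fail in line 2. □

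For the two remaining classes we reduce from set splitting. The elements of $U$ serve as issues, $t$ is a new issue, and $\alpha^t$ stands for $\alpha\cup\{t\}$. Membership in NP is given by Proposition 2.

**Theorem 4.** *CONSLEARN is NP-complete for CI-UP.*

*Proof.* For each $S\in C$, take the examples

$$S\succ\emptyset\qquad\text{and}\qquad\emptyset^t\succ S^t.$$

We show that a splitting exists if and only if a consistent tree does.

($\Rightarrow$) Given a splitting $U_1,U_0$, label the root $(t,1)$. On the branch $t=0$, put a list of $U_1$ that always prefers 1. On the branch $t=1$, put a list of $U_0$ that always prefers 0. This is a *CI-UP* tree, and it is consistent because each $S$ meets both lists.

($\Leftarrow$) In a consistent tree, the first example is decided at an issue of $S$ with preferred value 1, and the second at an issue of $S$ with preferred value 0. So the elements of $U$ with preferred value 1 and the remaining elements form a splitting. □

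**Theorem 5.** *CONSLEARN is NP-complete for UI-CP.*

*Proof.* Add another issue $z$. For each $S\in C$, take the four examples forming the chains

$$S\succ\{z\}\succ\emptyset\qquad\text{and}\qquad\{z\}^t\succ S^t\succ\emptyset^t.$$

($\Rightarrow$) Given a splitting $U_1,U_0$, put $t$ at the root. On the branch $t=0$, list $U_1$ and then $z$. On the branch $t=1$, list $z$ and then $U_0$. Prefer 1 everywhere. Every path respects the order $t,U_1,z,U_0$, so the tree is collapsible. The first chain holds because $S$ meets $U_1$, and the second because $S$ meets $U_0$.

($\Leftarrow$) Take a consistent tree and a linear order of the issues that its paths respect. Each chain has the form $A\succ B\succ\emptyset$ with $A$ and $B$ disjoint, possibly with $t$ added to all three outcomes. Since the middle outcome beats the last, its path contains an issue of $B$.

All three outcomes reach the first node of this path whose issue is in $A\cup B$. If that issue were in $B$, the middle outcome would go to one child and the other two to the other child, so it could not be ranked between them. Thus some issue of $A$ precedes some issue of $B$.

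Applying this to both chains, each $S$ has an element before $z$ and an element after $z$. The elements of $U$ on the two sides of $z$ form a splitting. □

### The SMALLLEARN Problem

**Theorem 6.** *SMALLLEARN is NP-complete for all six classes.*

*Proof.* (Membership) Proposition 2 covers five classes. For *UI-CP*, guess tables of size at most $l$, check that they represent a tree (Proposition 7 below), and evaluate the examples on them.

(Hardness) Given a hitting set instance, let $\mathcal I=U$ and take the examples

$$S\succ\emptyset\qquad(S\in C).$$

We claim that the least size of a consistent tree is $\tau$ in each *UI* class and $2\tau+1$ in each *CI* class.

If $T$ is consistent, then $H(T)$ is a hitting set by (1). Each of its issues requires a list entry, a table row, or an inner node, according to the class. This gives the lower bounds, since a tree with $s$ inner nodes has $2s+1$ nodes.

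Conversely, let $H$ be a hitting set of size $\tau$. Every tree $T$ that always prefers 1 and has $H(T)=H$ is consistent. For *UI*, take a list of $H$; as a sequence of tables, it has one unconditional row per issue. For *CI*, test the issues of $H$ in turn, stopping at the first value 1. These trees have the claimed sizes.

So we set $l=k$ for *UI* and $l=2k+1$ for *CI*. To ensure $l\le m$, first enlarge the instance by $2k+1$ sets $S_0\cup\{w\}$, with $S_0\in C$ fixed and each $w$ a new element. This does not change $\tau$. □

**Recognizing Tables.** Not every sequence of tables represents a tree. Liu and Truszczynski mention that a criterion exists but omit it. We supply one, which is needed only for the *UI-CP* membership claim just above.

**Proposition 7.** *Whether given tables represent a PLP-tree can be decided in polynomial time.*

*Proof.* Let the issues of the tables be $Y_1,\dots,Y_r$, in order. Put $f_i(\alpha)=1$, $-1$ or $0$ according as $\alpha$ matches, in the table of $Y_i$, a row preferring 1, a row preferring 0, or no row. Let $\alpha^{(j)}$ be $\alpha$ with $Y_j$ flipped. The criterion is that, for all $\alpha$ and all $j<i$,

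$$f_j(\alpha)=0\quad\Longrightarrow\quad f_i(\alpha)=f_i(\alpha^{(j)}).$$

It is necessary, because flipping an issue absent from a path does not change the path. For sufficiency, suppose that a tree represents the first $i-1$ tables. Outcomes at the same leaf are connected by flips of issues absent from its path, so the criterion makes $f_i$ constant on them. Splitting on $Y_i$, with the indicated preference, each leaf where $f_i\ne0$ gives a tree for the first $i$ tables.

The criterion says that $\sum_\alpha(1-f_j(\alpha)^2)(f_i(\alpha)-f_i(\alpha^{(j)}))^2=0$ for all $j<i$. Each $f_i$ is a signed sum of indicators of subcubes, one per row. Expanding the product expresses this sum through polynomially many sizes of intersections of subcubes, each of which is immediate to compute. □

### The MAXLEARN Problem

**Theorem 8.** *MAXLEARN is NP-complete for all six classes.*

*Proof.* (Membership) See Proposition 2.

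(Hardness) Given a hitting set instance, let $\mathcal I=U$ and take the examples

$$S\succ\emptyset\quad(S\in C),\qquad\{u\}\approx\emptyset\quad(u\in U).$$

By (1), any tree $T$ falsifies one equivalence for each element of $H(T)$, and one strict example for each $S$ that $H(T)$ misses. Adding to $H(T)$ an element of each missed set gives a hitting set. Hence $T$ falsifies at least $\tau$ examples.

A list of a minimum hitting set that always prefers 1 falsifies exactly $\tau$ examples, and this tree belongs to all six classes. So $m-k$ examples can be satisfied if and only if $\tau\le k$. We set $q=m-k$, which is positive since $m>|U|\ge k$. □

## Conclusions and Future Work

We proved the complexity classification for passive learning of PLP-trees directly from the definitions and two classical NP-complete problems. Figure 1 summarizes the results. The entry in bold was stated by Liu and Truszczynski only as membership in NP.

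| | FP | UP | CP |
|---|---|---|---|
| UI | P | P | **NPC** |
| CI | P | NPC | P |

(a) CONSLEARN (Theorems 3–5)

| | FP | UP | CP |
|---|---|---|---|
| UI | NPC | NPC | NPC |
| CI | NPC | NPC | NPC |

(b) SMALLLEARN and MAXLEARN (Theorems 6 and 8)

Figure 1: The completed classification (NPC stands for NP-complete)

The reduction in Theorem 5 uses the freedom of a collapsible tree to skip different issues on different branches. A natural next question is which restrictions on skipping make consistent learning of *UI-CP* trees tractable.
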